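# How Slowly Can a Fixed Distribution Converge in the Robust Partial $p$-Wasserstein Metric?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust partial Wasserstein metric (RPW) of Raghvendra, Shirzadian and Zhang improves the empirical convergence rate of the 2-Wasserstein distance in the unit square from $n^{-1/4}$ to $\tilde O(n^{-1/3})$. A distribution on two points attains the first rate. We ask which distribution attains the second. We show that (1) $n^{-1/3}$ is the exact minimax rate, (2) every fixed distribution nevertheless has error $o(n^{-1/3})$, and (3) a nonincreasing sequence $a_n$ bounds the error of some fixed distribution from below, up to a constant, if and only if $\sum_n\sqrt{a_n^3/n}<\infty$. Thus $n^{-1/3}(\log n)^{-\gamma}$ is such a bound exactly when $\gamma>2/3$. The lower bounds hold for every estimator. We obtain the corresponding test in every dimension $d$ and for all $\max\{1,d/2\}<p\le\infty$. The case $p=\infty$ sharpens Dudley's rate $n^{-1/(d+2)}$ for the Lévy-Prokhorov distance.

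## 1. Introduction

Let $\mu$ and $\nu$ be probability distributions on $[0,1]^d$, and let $p\in[1,\infty]$. A *partial transport plan* is a nonnegative measure $\gamma$ whose marginals are dominated by $\mu$ and $\nu$. Its cost is the $L^p(\gamma)$-norm of $\|x-y\|$. Write $W_{p,1-\varepsilon}(\mu,\nu)$ for the least cost of a plan of mass at least $1-\varepsilon$. For $k>0$, Raghvendra et al. (2024) defined the *$(p,k)$-RPW distance*
$$\Pi_{p,k}(\mu,\nu)=\inf\{\varepsilon\ge0: W_{p,1-\varepsilon}(\mu,\nu)\le k\varepsilon\}.$$
They proved that it is a metric, that it is at most the total variation distance, and that $\Pi_{\infty,1}$ is the Lévy-Prokhorov distance.

A main advantage of RPW is its behavior under sampling. Let $\mu_n$ be the empirical distribution of $n$ independent samples from $\mu$. For $p>d/2$, the worst-case rate of $W_p(\mu,\mu_n)$ is $n^{-1/2p}$ (Fournier & Guillin, 2015). Raghvendra et al. showed that
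$$\Pi_{p,k}(\mu,\mu_n)=\tilde O(n^{-1/D}),\qquad D:=d+2-d/p .$$
For $p=\infty$, this exponent goes back to Dudley (1969). Both arguments use only the number of cells needed to cover the space.

Sharper results are known for particular distributions. Massart (1988) and Yukich (1989) studied the Lévy-Prokhorov rate of the uniform distribution, and del Barrio & Matrán (2013) found its rate under partial transport of a fixed mass. Weed & Bach (2019) bounded the $W_p$ rate of a distribution through its intrinsic dimension. In deterministic quantization under moment conditions, Seeger (2025) found a worst-case rate that no fixed measure attains; there the cause is the decay of the tails. Kersting (1978) studied Lévy-Prokhorov rates on the line. We could not consult his paper and claim no priority for the case $d=1$, $p=\infty$.

The slow rate of $W_p$ is attained by a fixed distribution, namely two atoms of mass $1/2$. Under RPW, that distribution converges at rate $n^{-1/2}$. This leads to the following question.

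*Does any single distribution converge in RPW at the rate $n^{-1/D}$? If not, how slowly can one converge?*

**Our Results:** Let $d\ge1$, $\max\{1,d/2\}<p\le\infty$, and $k>0$. (For smaller $p$, the uniform distribution attains the worst-case exponent.) Set $\kappa=1/2$ if $d\ge2$ and $\kappa=1$ if $d=1$. For a positive nonincreasing sequence $a_n$, consider the condition
$$\sum_{n\ge1}\frac1n\,\big(n\,a_n^D\big)^{\kappa}<\infty. \tag{1}$$

- *Every distribution beats the worst-case rate:* For every $\mu$, almost surely, the errors $\Pi_{p,k}(\mu,\mu_n)$ are $o(n^{-1/D})$ and make the series in (1) converge. No regularity of $\mu$ is assumed. See Theorem 3.1.
- *Condition (1) is exact:* If $a_n$ satisfies (1), then every estimator has error much larger than $a_n$, for all large $n$, on some fixed distribution with a bounded density. The same test governs the empirical distance between two distributions. See Theorems 4.1 and 5.1.
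- *Minimax rate:* If $\mu$ may depend on $n$, the optimal error is $\Theta(n^{-1/D})$, with no logarithmic factor. See Theorem 5.2.

The table lists three cases. In each, every distribution has error below the threshold for infinitely many $n$. This becomes false if the power of the logarithm is increased.

| Metric | Minimax rate | Threshold for a fixed distribution |
|---|---|---|
| $(2,k)$-RPW, $d=2$ | $n^{-1/3}$ | $(n\log^2n)^{-1/3}$ |
| Lévy-Prokhorov, $d\ge2$ | $n^{-1/(d+2)}$ | $(n\log^2n)^{-1/(d+2)}$ |
| Lévy-Prokhorov, $d=1$ | $n^{-1/3}$ | $(n\log n)^{-1/3}$ |

Intuitively, a small sampling excess can be relayed over a long distance in short, cheap steps, unless nearly empty regions block the way. A distribution that is hard at accuracy $\varepsilon$ therefore needs many holes of width about $\varepsilon^{1-1/p}$. Holes use up volume, so they cannot be plentiful at every scale.

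To obtain (1), this argument must lose no logarithm of $n$. The plane is the delicate case, since transport across many scales typically incurs such a loss there (Ajtai et al., 1984). We avoid it by using low-diameter partitions of a planar graph built from the holes.

### 1.1. Notations

We use the $\ell_\infty$ norm; any other norm changes only constants. Since $\Pi_{p,k}/\Pi_{p,1}$ lies between $\min\{1,1/k\}$ and $\max\{1,1/k\}$, we work with $\Pi:=\Pi_{p,1}$. Set
$$\theta=1-1/p,\qquad q=\max\{1,d/2\},\qquad \alpha=\tfrac14\min\{1,p-q\},$$
so that $D=2+d\theta>2$. Constants $C$ depend only on $p$, $d$ and $k$.

Let $\mathcal G_j$ be the partition of the cube into dyadic cells of side $2^{-j}$, which we call cells of *level* $j$. A cell $Q$ has side $\ell_Q$, volume $|Q|$, and density $\rho(Q)=\mu(Q)/|Q|$. We write $R_n=\mathbb E\,\Pi(\mu,\mu_n)$ and $\xi=\mu_n-\mu$. Note that $\mathbb E\,\xi(S)^2\le\mu(S)/n$ for every Borel set $S$.

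## 2. RPW and a Truncated Transport Cost

For $r>0$, let $\phi_r(t)=\min\{1,(t/r)^p\}$. When $p=\infty$, this is the indicator of $t\ge r$. Define
$$T_r(\mu,\nu)=\inf_\gamma\int\phi_r(\|x-y\|)\,d\gamma,$$
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. The next lemma, proved in Appendix A.1, links the accuracy $\varepsilon$ to the length $\varepsilon^\theta$.

**Lemma 2.1.** *Let $\varepsilon>0$ and $r=\varepsilon^\theta$. Then $\Pi(\mu,\nu)\le\varepsilon+T_r(\mu,\nu)$. Conversely, if $\Pi(\mu,\nu)<\tau\varepsilon$ for some $\tau\in(0,1]$, then $T_r(\mu,\nu)\le2\tau\varepsilon$.*

## 3. Upper Bound for a Fixed Distribution

In Section 3.1, we define the holes of a distribution and bound their total weight. In Section 3.2, we bound the error at one scale in terms of the holes. In Section 3.3, we sum over scales and obtain the following theorem. The lemmas are proved in Appendix A.2.

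**Theorem 3.1.** *For every distribution $\mu$ on $[0,1]^d$,*
$$\mathbb E\sum_{n\ge1}\frac1n\Big(n\,\Pi_{p,k}(\mu,\mu_n)^D\Big)^\kappa\le C
\qquad\text{and}\qquad \mathbb E\,\Pi_{p,k}(\mu,\mu_n)\le Cn^{-1/D}.$$
*Furthermore, $n^{1/D}\,\Pi_{p,k}(\mu,\mu_n)\to0$ in mean and almost surely.*

### 3.1. Holes of a Distribution

Fix integers $s\ge1$ and $i,u,v$ with $0\le u\le i-s$ and $v\ge i+s$. Put
$$r=2^{-i},\qquad \varepsilon=r^{1/\theta},\qquad K=2^{d(v-u)}\ge4 .$$
A *box* is a cell $B\in\mathcal G_u$ with $\mu(B)>0$. A cell $Q\subseteq B$ of level at most $v$ is *light* if $\rho(Q)\le\rho(B)/K$. A *hole* is a maximal light cell. A cell of $\mathcal G_v$ in $B$ that lies in no hole is *solid*; its mass exceeds $\mu(B)/K^2$. The holes and solid cells of $B$ are its *leaves*. They partition $B$, and there are at most $K$ of them.

Give each leaf $A$ of $B$ the weight
$$\sigma(A)=\max\big\{\sqrt{\rho(Q)}: Q\text{ is a cell},\ A\subseteq Q\subseteq B\big\}.$$
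We control these weights by the Hellinger affinities
$$\Phi_j=\sum_{Q\in\mathcal G_j}\sqrt{\mu(Q)|Q|},$$
a device that goes back to Kakutani (1948). By the Cauchy-Schwarz inequality, $1=\Phi_0\ge\Phi_1\ge\dots\ge0$. Every hole causes a drop in this sequence.

**Lemma 3.2.** *With sums taken over all boxes,*
$$\sum_{\text{holes }H}\sigma(H)|H|\le24(\Phi_u-\Phi_v),\qquad \sum_{\text{leaves }A}\sigma(A)|A|\le10 .$$

### 3.2. Routing the Excess Around the Holes

Define a graph $G_B$ on the leaves of a box $B$. Two leaves $A,A'$ are joined by an edge $e$ if their common boundary has positive $(d-1)$-dimensional measure, which we denote by $|e|$. For $d=1$, this means that they share an endpoint. Set $w(A)=\phi_r(4\ell_A)$, and give $e$ the length $w_e=\max\{w(A),w(A')\}$. Let
$$V_B=\max\Big\{\sum_Af(A)\xi(A):\ |f|\le1,\ \ |f(A)-f(A')|\le w_e\text{ for each edge }e=AA'\Big\}.$$
By duality, $V_B$ is the cost of routing the excess in $G_B$ when mass may also be discarded at unit cost. The next lemma converts such a routing into a transport plan.

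**Lemma 3.3.** $\displaystyle R_n\le2\varepsilon+\sum_B\mathbb EV_B+\frac{C\,2^{-\alpha s}}{\sqrt{nr^d}}+\frac{K^5}{nr^d}.$

The following is our main estimate. Let $\psi(w)=w(1+\ln(1/w))$, with $\psi(0)=0$. This function is increasing on $[0,1]$ and satisfies $w\le\psi(w)\le1$.

**Lemma 3.4.** *For every box $B$, with sums taken over its leaves,*
$$\sqrt n\,\mathbb EV_B\le C\sqrt{\mu(B)}+C\times\begin{cases}\big(\mu(B)\sum_Aw(A)\big)^{1/2},& d=1,\\[4pt] \sum_A\psi(w(A))\,\sigma(A)\,\ell_A^{d/2},& d\ge2.\end{cases}$$

We now combine these bounds. A leaf $A$ of level $j$ satisfies
$$\psi(w(A))\,(r/\ell_A)^q\le C\,2^{-2\alpha|i-j|}. \tag{2}$$
For $j\le i$, this follows from $\psi\le1$ and $q\ge2\alpha$. For $j>i$, it follows from $\psi(\phi_r(t))\le C(t/r)^{q+2\alpha}$, which holds because $q+2\alpha<p$. Accordingly, define
$$\beta=\sum_{\text{leaves }A}2^{-2\alpha|i-\mathrm{level}(A)|}\,\sigma(A)|A|,\qquad b=\beta^{1/(2\kappa)}+2^{-\alpha s}.$$

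Sum Lemma 3.4 over the boxes. The first terms give $\sum_B\sqrt{\mu(B)}\le2^{du/2}\le2^{-\alpha s}r^{-d/2}$. For $d\ge2$, the second terms total at most $Cr^{-d/2}\beta$ by (2). For $d=1$, write $\mu(B)=\sqrt{\mu(B)|B|}\,\sqrt{\rho(B)}$ and use $\sqrt{\rho(B)}\le\sigma(A)$. The Cauchy-Schwarz inequality and (2) give
$$\sum_B\Big(\mu(B)\sum_{A\subseteq B}w(A)\Big)^{1/2}\le\Big(\Phi_u\sum_A\sigma(A)w(A)\Big)^{1/2}\le C\sqrt{\beta/r}.$$
Therefore, in every dimension, Lemma 3.3 yields
$$R_n\le2\varepsilon+\frac{Cb}{\sqrt{nr^d}}+\frac{K^5}{nr^d}. \tag{3}$$

### 3.3. Summing over Scales

*Proof of Theorem 3.1.* For each $i\ge1$, choose
$$s=\lfloor\sqrt i\rfloor,\qquad u=(s-1)^2,\qquad v=(s+2)^2 ,$$
and write $\varepsilon_i,\beta_i,b_i$ for the resulting quantities. The $2s+1$ indices $i$ with a given $s$ share the same leaves. By Lemma 3.2,
$$\sum_{i:\lfloor\sqrt i\rfloor=s}\beta_i\le C\big(\Phi_{(s-1)^2}-\Phi_{(s+2)^2}\big)+10(2s+1)2^{-2\alpha s}.$$
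The differences of $\Phi$ sum to at most $3$ over all $s$. Hence
$$\sum_{i\ge1} b_i^{2\kappa}\le C. \tag{4}$$

Let $N_i=b_i^2\varepsilon_i^{-D}$. If $n\ge N_i$, then $(nr^d)^{-1/2}\le\varepsilon_i/b_i$. The last term of (3) is then at most $K^52^{2\alpha s}\varepsilon_i^2$. This is at most $C\varepsilon_i$, since $K=2^{d(6s+3)}$ and $\varepsilon_i\le2^{-s^2}$. Thus there is a constant $C_0\ge1$ such that
$$R_n\le C_0\varepsilon_i\quad\text{whenever } n\ge N_i .$$

Put $\varepsilon_0=1$. Each $n$ with $R_n>0$ has a unique index $i\ge1$ with $C_0\varepsilon_i<R_n\le C_0\varepsilon_{i-1}$, and necessarily $n<N_i$. It follows that $nR_n^D\le Cb_i^2$. Each index occurs for only finitely many $n$. So (4) shows that $nR_n^D$ is bounded by a constant and tends to $0$. It also gives
$$\sum_nn^{\kappa-1}R_n^{D\kappa}\le C\sum_i\varepsilon_i^{D\kappa}\sum_{n<N_i}n^{\kappa-1}\le C\sum_ib_i^{2\kappa}\le C. \tag{5}$$

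Finally, changing one sample changes $\Pi(\mu,\mu_n)$ by at most $1/n$. McDiarmid's inequality gives
$$\Pr\big[|\Pi(\mu,\mu_n)-R_n|\ge t\big]\le2\exp(-2nt^2).$$
Since $D>2$, the almost sure limit follows from the Borel-Cantelli lemma. The same inequality gives $\mathbb E\,\Pi(\mu,\mu_n)^{D\kappa}\le C(R_n^{D\kappa}+n^{-D\kappa/2})$. The series $\sum_n n^{\kappa-1-D\kappa/2}$ converges, so (5) completes the proof. ∎

## 4. Lower Bound for Every Estimator

An *estimator* is a sequence of distributions $\hat\mu_n$, each a measurable function of the first $n$ samples.

**Theorem 4.1.** *Let $a_n$ be a positive nonincreasing sequence satisfying (1). For every estimator, there is a distribution $\mu$ on $[0,1]^d$ with a bounded density such that $\Pi_{p,k}(\mu,\hat\mu_n)/a_n\to\infty$ almost surely.*

We perturb one distribution by random signs at all scales simultaneously. This is a standard route to lower bounds for a fixed distribution (Birgé, 1986; Antos & Lugosi, 1998). The task here is to fit the required gaps into the cube.

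Let $\mu^0$ be a distribution concentrated on a Borel set $\Sigma$. Disjoint Borel sets $S_1,\dots,S_{2L}\subseteq\Sigma$ are *$(L,m,r)$-islands* if each $S_l$ has mass $m$ and lies at distance at least $2r$ from $\Sigma\setminus S_l$. For $\omega\in\{-1,1\}^L$, put
$$h_\omega=\sum_{l=1}^L\omega_l(\mathbf 1_{S_{2l}}-\mathbf 1_{S_{2l-1}}).$$
The following lemma is proved in Appendix A.3.

**Lemma 4.2.** *Suppose $\mu^0$ has $(L,m,r)$-islands with $r=\varepsilon^\theta$, and let $g\ge1/2$ be a probability density with respect to $\mu^0$. Let $\eta\in(0,1/2]$ and $\tau\in(0,1]$ satisfy $nm\eta^2\le1/128$ and $16\tau\varepsilon\le Lm\eta$. Draw $\omega$ uniformly, and then draw $n$ samples from $\mu^\omega=(g+\eta h_\omega)\mu^0$. For every estimator,*
$$\Pr\big[\Pi(\mu^\omega,\hat\mu_n)<\tau\varepsilon\big]\le\exp(-3L/64).$$

*Proof of Theorem 4.1.* Implicit constants in this proof may depend on the sequence $a_n$. By (1) and monotonicity, the numbers $x_j=(2^ja_{2^j}^D)^\kappa$ are summable. Choose $y_j=\Omega(j^{-2})$ with $\sum_jy_j\le1$ and $y_j/x_j\to\infty$. Define
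$$\varepsilon_j=\big(2^{-j}y_j^{1/\kappa}\big)^{1/D},\qquad r_j=\varepsilon_j^\theta .$$
Both sequences decay exponentially. Moreover, $\varepsilon_j/a_{2^j}\to\infty$ and
$$\varepsilon_j=y_j^{1/(2\kappa)}\,(2^jr_j^d)^{-1/2}. \tag{6}$$
We construct one distribution $\mu^0$ that has $(L_j,m_j,r_j)$-islands for all $j\ge j_0$, where $j_0$ is large.

**Construction for $d\ge2$.** Take disjoint slabs $I_j\times[0,1]^{d-1}$ of widths $y_j$. In the $j$th slab, pack $2L_j=\Theta(y_jr_j^{-d})$ cubes of side $5r_j$. The islands are the concentric cubes of side $r_j$. Let $\mu^0$ be uniform on the union $\Sigma$ of all islands, so that $m_j=\Theta(r_j^d)$.

**Construction for $d=1$.** Let $L_j=\lfloor y_j/(8r_j)\rfloor$, and define $F:[0,1)\to[0,1]$ by
$$F(t)=\frac t2+\sum_{j\ge j_0}2r_j\lfloor2L_jt\rfloor .$$
Let $\Sigma$ be the range of $F$, and let $\mu^0$ be the image of the uniform distribution. Its density is at most $2$, since $|F(t)-F(t')|\ge|t-t'|/2$. The islands of index $j$ are the images of the intervals $[\frac{l-1}{2L_j},\frac l{2L_j})$, so that $m_j=1/(2L_j)$. Here all of the mass is reused at every scale, which explains the different value of $\kappa$ on the line.

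**The perturbation.** Set $\eta_j=\frac1{16}(2^jm_j)^{-1/2}$. In both constructions, $L_j$ grows exponentially, and (6) gives
$$L_jm_j\eta_j=\Theta(\varepsilon_j),\qquad \eta_j=O(\varepsilon_j/y_j).$$
Choose $j_1\ge j_0$ with $\sum_{j\ge j_1}\eta_j\le1/2$. Draw independent uniform sign vectors $\omega^j$, one for each system of islands, and let
$$\mu=\Big(1+\sum_{j\ge j_1}\eta_jh_{\omega^j}\Big)\mu^0 .$$

For $2^j\le n<2^{j+1}$, condition on all sign vectors other than $\omega^j$ and apply Lemma 4.2. For a constant $\tau>0$ independent of $j$, we get
$$\Pr[\Pi(\mu,\hat\mu_n)<\tau\varepsilon_j]\le\exp(-3L_j/64).$$
These probabilities are summable over $n$. By the Borel-Cantelli lemma and Fubini's theorem, there is a choice of signs for which, almost surely, $\Pi(\mu,\hat\mu_n)\ge\tau\varepsilon_j$ for all large $n$. Since $a_n\le a_{2^j}=o(\varepsilon_j)$, the theorem follows. ∎

## 5. Consequences

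We first state the resulting characterization. Below, $\mu_n$ and $\nu_n$ come from independent samples.

**Theorem 5.1.** *For a positive nonincreasing sequence $a_n$, the following are equivalent.*

- *(a) Condition (1) holds.*
- *(b) For every estimator, some $\mu$ satisfies $\Pi_{p,k}(\mu,\hat\mu_n)/a_n\to\infty$ almost surely.*
- *(c) Some $\mu$ satisfies $\mathbb E\,\Pi_{p,k}(\mu,\mu_n)=\Omega(a_n)$.*
- *(d) Some pair $\mu,\nu$ satisfies $\mathbb E\,|\Pi_{p,k}(\mu,\nu)-\Pi_{p,k}(\mu_n,\nu_n)|=\Omega(a_n)$.*

*If they fail, then every $\mu$ satisfies $\liminf_n\Pi_{p,k}(\mu,\mu_n)/a_n=0$ almost surely.*

*Proof.* Theorem 4.1 shows that (a) implies (b), and Fatou's lemma shows that (b) implies (c). By (5), (c) implies (a). By (5) and the triangle inequality, so does (d). The last claim holds because the series in Theorem 3.1 is finite almost surely.

It remains to derive (d) from (a). Fix $D'\in(2,D)$. Replacing $a_n$ by $\max\{a_n,n^{-1/D'}\}$ preserves (1). Take $\mu$ as in (c) for this sequence, let $\nu=\mu$, and put
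$$\varepsilon=\mathbb E\,\Pi(\mu_n,\nu_n)+\sqrt{(\ln n)/n},\qquad r=\varepsilon^\theta .$$
By McDiarmid's inequality, $\Pi(\mu_n,\nu_n)<\varepsilon$ with probability at least $1-1/n$. Lemma 2.1 then gives $\mathbb E\,T_r(\mu_n,\nu_n)\le2\varepsilon+1/n$. Averaging optimal couplings over the second sample shows that $\mathbb E\,T_r(\mu_n,\mu)$ obeys the same bound. Hence $R_n\le3\varepsilon+1/n$. Since $\sqrt{(\ln n)/n}=o(a_n)$, we obtain (d). ∎

**Theorem 5.2.** *We have $\inf_{\hat\mu_n}\sup_\mu\mathbb E\,\Pi_{p,k}(\mu,\hat\mu_n)=\Theta(n^{-1/D})$, and the empirical distribution achieves this rate.*

*Proof.* The upper bound is part of Theorem 3.1. For the lower bound, let $n$ be large, $\varepsilon=n^{-1/D}$ and $r=\varepsilon^\theta$. Let $\mu^0$ be uniform on $2L=\Theta(r^{-d})$ points at mutual distance at least $2r$. Apply Lemma 4.2 with $g=1$, $m=1/(2L)$, $\eta=\frac1{16}(nm)^{-1/2}=\Theta(\varepsilon)$, and a small constant $\tau$. ∎

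**Bounds valid for all large $n$.** The bound $o(n^{-1/D})$ cannot be replaced by any prescribed sequence $c_n=o(n^{-1/D})$. Indeed, choose $0=n_0<n_1<\cdots$ with $n_tc_{n_t}^D\le4^{-t}$, and set $a_n=(4^{-t}/n_t)^{1/D}$ for $n_{t-1}<n\le n_t$. This sequence satisfies (1). So some $\mu$ has $\limsup_n\Pi(\mu,\mu_n)/c_n=\infty$ almost surely.

**Covering numbers do not suffice.** Consider $\{1,\dots,2^d\}^{\mathbb N}$, where two sequences whose longest common prefix has length $i$ are at distance $2^{-i}$. Its covering numbers agree with those of the cube up to constants. Under the uniform distribution, its cylinders form $\Theta(r^{-d})$ islands at every scale $r$. The perturbation step of Theorem 4.1 therefore applies with $y_j=1$ and gives a fixed distribution with error $\Omega(n^{-1/D})$. Thus Theorem 3.1 cannot be deduced from covering numbers alone.

## 6. Conclusion

For $p>\max\{1,d/2\}$, the RPW rate $n^{-1/D}$ is minimax optimal on the cube, yet no fixed distribution attains it. Condition (1) describes exactly how close a fixed distribution can come, and no other estimator changes the answer. The condition depends on how the ground space is connected: it differs between the line and higher dimensions, and it disappears on a tree-like Cantor space. Its form on intermediate spaces, such as the Sierpiński carpet, remains open.

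## A. Missing Proofs

### A.1. Proofs for Section 2

*Proof of Lemma 2.1.* Take a coupling with truncated cost $T$, and discard the mass that it moves by at least $r$. The discarded mass is at most $T$. For finite $p$, the remaining plan costs at most $rT^{1/p}=\varepsilon^\theta T^{1-\theta}\le\max\{\varepsilon,T\}$. For $p=\infty$, it costs at most $r=\varepsilon$. Thus $\Pi(\mu,\nu)\le\max\{\varepsilon,T\}$, which proves the first claim.

If $\Pi(\mu,\nu)<\tau\varepsilon$, some plan has mass at least $1-\tau\varepsilon$ and cost less than $\tau\varepsilon$. Its truncated cost is at most $(\tau\varepsilon/r)^p\le\tau\varepsilon$ for finite $p$, and is $0$ for $p=\infty$. Completing it to a coupling adds at most $\tau\varepsilon$. ∎

### A.2. Proofs for Section 3

*Proof of Lemma 3.2.* Fix a box $B$ and choose $x$ uniformly in it. For $u\le j\le v$, let $M_j=\rho(Q_j)/\rho(B)$, where $Q_j\in\mathcal G_j$ contains $x$. This is a nonnegative martingale with $M_u=1$. Put
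$$\delta_B=\mathbb E\big(1-\sqrt{M_v}\big)^2=2\big(1-\mathbb E\sqrt{M_v}\big)\le2 .$$
Then $\sum_B\sqrt{\mu(B)|B|}\,\delta_B=2(\Phi_u-\Phi_v)$.

Let $U=\max_j|1-\sqrt{M_j}|$. The function $(1-\sqrt m)^2$ is convex, so Doob's maximal inequality gives $\Pr[U\ge t]\le\delta_B/t^2$. Integrating this bound gives $\mathbb E[U\mathbf 1_{U\ge1/2}]\le4\delta_B$.

The leaf $A$ containing $x$ satisfies $\sigma(A)\le\sqrt{\rho(B)}(1+U)$. If $A$ is a hole, then $U\ge1/2$ because $K\ge4$, and so $1+U\le3U$. The holes of $B$ therefore contribute at most $12\delta_B\sqrt{\mu(B)|B|}$. All its leaves together contribute at most $(3/2+4\delta_B)\sqrt{\mu(B)|B|}$. Summing over $B$ proves both claims. ∎

*Proof of Lemma 3.3.* For $Q\in\mathcal G_v$ with $\mu(Q)>0$, let $\mu^Q=\mu(\cdot\mid Q)$. Define $\bar\mu_n=\sum_Q\mu_n(Q)\mu^Q$. We transport $\mu_n$ to $\bar\mu_n$, and then transport $\bar\mu_n$ to a distribution $\nu$ that is close to $\mu$ in total variation.

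**Inside the cells of $\mathcal G_v$.** If $p=\infty$, then $T_r(\mu_n,\bar\mu_n)=0$, since $2^{-v}<r$. For finite $p>d/2$, Theorem 1 of Fournier & Guillin (2015) gives $\mathbb E\,W_p^p(\lambda,\lambda_m)\le Cm^{-1/2}$ for every distribution $\lambda$ on the unit cube and every $m\ge1$. Apply this in each cell, conditionally on the numbers of samples in the cells. We obtain
$$\mathbb E\,T_r(\mu_n,\bar\mu_n)\le C\,\frac{2^{-vp}}{r^p}\,\mathbb E\sum_{Q\in\mathcal G_v}\sqrt{\frac{\mu_n(Q)}n}\le\frac{C\,2^{-(p-d/2)(v-i)}}{\sqrt{nr^d}}\le\frac{C\,2^{-\alpha s}}{\sqrt{nr^d}}. \tag{7}$$

**Representatives.** The parent of a hole lies in the same box and is not light. A cell that is a union of holes is light, so this parent contains a solid cell. For each hole $A$, fix such a solid cell $A^*$. For solid $A$, let $A^*=A$. If $e=AA'$ is an edge, any points $x\in A^*$ and $y\in A'^*$ satisfy $\|x-y\|\le2\ell_A+2\ell_{A'}$. Hence $\phi_r(\|x-y\|)\le w_e$.

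**Inside a box.** Let $Z_B=\sum|\xi(Q)|$, summed over the cells $Q\in\mathcal G_v$ in $B$. Let $Y_B$ be the part of this sum that comes from cells in holes. If $Z_B>\mu(B)/K^4$, we move no mass in $B$. The discrepancy left in $B$ is then $Z_B\le K^4Z_B^2/\mu(B)$.

Suppose instead that $Z_B\le\mu(B)/K^4$. Add to $G_B$ a vertex $o$, joined to every leaf by an edge of length $1$. Assign supply $\xi(A)$ to each leaf $A$ and supply $-\xi(B)$ to $o$. By linear programming duality, the minimum cost of a flow with these supplies is $V_B$. Take an acyclic optimal flow. It decomposes into simple paths of total value at most $Z_B$, so the outflow of every vertex is at most $Z_B$. Let $\zeta(A)$ be the net flow from $A$ to $o$.

Whenever the flow sends an amount $J$ from a leaf $A$ to an adjacent leaf $A'$, move mass by the plan $J\,\mu^{A^*}\otimes\mu^{A'^*}$. Leave the rest of $\bar\mu_n$ in place. These moves can be made simultaneously, because a solid cell $Q$ sends at most $KZ_B$ in total, whereas
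$$\mu_n(Q)\ge\mu(B)/K^2-Z_B\ge(K^2-1)Z_B\ge KZ_B .$$
Their total truncated cost is at most $V_B-\sum_A|\zeta(A)|$.

Let $\nu$ be the distribution obtained after treating all boxes. It is a mixture of the $\mu^Q$. In a box where mass was moved, each solid cell $Q$ satisfies
$$\nu(Q)-\mu(Q)=\sum_{\text{leaves }A:\,A^*=Q}\zeta(A)\ -\sum_{\text{holes }H:\,H^*=Q}\xi(H),$$
and the cells in holes keep their discrepancy $\xi(Q)$. The total discrepancy left in such a box is at most $\sum_A|\zeta(A)|+2Y_B$. Therefore
$$T_r(\bar\mu_n,\nu)+\|\nu-\mu\|_{\mathrm{TV}}\le\sum_B\Big(V_B+2Y_B+\frac{K^4Z_B^2}{\mu(B)}\Big). \tag{8}$$

**Taking expectations.** The holes have total mass at most $1/K$. By the Cauchy-Schwarz inequality,
$$\mathbb E\sum_BY_B\le\sqrt{\frac{2^{dv}}{Kn}}=\sqrt{\frac{2^{du}}n}\le\frac{2^{-\alpha s}}{\sqrt{nr^d}} .$$
Also $\mathbb EZ_B^2\le K\mu(B)/n$, and there are at most $r^{-d}$ boxes. The triangle inequality and Lemma 2.1 give
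$$\Pi(\mu_n,\mu)\le2\varepsilon+T_r(\mu_n,\bar\mu_n)+T_r(\bar\mu_n,\nu)+\|\nu-\mu\|_{\mathrm{TV}}.$$
The lemma now follows from (7) and (8). ∎

*Proof of Lemma 3.4.* View a function $f$ on the leaves as a step function on $B$, and let $f_Q$ be its Lebesgue average over a cell $Q$. If $Q$ is a union of leaves, write $e\subset Q$ when both endpoints of the edge $e$ lie in $Q$. For such a cell, the $L^1$ Poincaré inequality for functions of bounded variation reads
$$\int_Q|f-f_Q|\le C\ell_Q\sum_{e=AA'\subset Q}|e|\,|f(A)-f(A')|. \tag{9}$$
We also use that the edges at a leaf $A$ satisfy $\sum_{e\ni A}|e|\le2d\,\ell_A^{d-1}$.

**The case $d\ge3$.** Let $f$ be feasible for $V_B$. Telescoping along the dyadic tree gives
$$\sum_Af(A)\xi(A)=f_B\,\xi(B)+\sum_Q\ \sum_{Q'\text{ child of }Q}(f_{Q'}-f_Q)\,\xi(Q'),$$
where $Q$ ranges over the cells in $B$ that strictly contain a leaf. By (9) and $w_e\le w(A)+w(A')$,
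$$|f_{Q'}-f_Q|\le C\ell_Q^{1-d}\sum_{A\subset Q}w(A)\ell_A^{d-1}.$$
This bound does not depend on $f$. Since $\sqrt n\,\mathbb E|\xi(Q')|\le\sqrt{\rho(Q)}\,\ell_Q^{d/2}$, we obtain
$$\sqrt n\,\mathbb EV_B\le\sqrt{\mu(B)}+C\sum_Aw(A)\sigma(A)\ell_A^{d-1}\sum_{Q\supsetneq A}\ell_Q^{1-d/2}.$$
As $d\ge3$, the inner sum is at most $C\ell_A^{1-d/2}$, and the claim follows.

**Random partitions for $d\le2$.** In these dimensions $G_B$ is planar. We use the following theorem of Klein et al. (1993); see also Abraham et al. (2014, Theorem 3).

> For every finite planar graph with edge lengths $w_e\ge0$ and every $t>0$, there is a random partition of the vertices such that any two vertices in the same part are at shortest-path distance at most $t$, and each edge $e$ is cut with probability at most $Cw_e/t$. The constant $C$ is absolute.

Edges of length zero are handled by contracting them first. For each $j\ge0$, take such a partition $\mathcal P_j$ with $t=2^{-j}$, independent of the samples. Choose one leaf in each part, and let $z_j(A)$ be the leaf chosen in the part containing $A$. Let $\mathcal P'_0=\mathcal P_0$, and for $j\ge1$ let $\mathcal P_j'$ be the common refinement of $\mathcal P_j$ and $\mathcal P_{j-1}$.

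Every feasible $f$ satisfies
$$f=f\circ z_0+\sum_{j\ge1}(f\circ z_j-f\circ z_{j-1}).$$
The term of index $j\ge0$ is constant on each part of $\mathcal P'_j$ and is bounded by $3\cdot2^{-j}$. Identifying each part with the union of its leaves, we get
$$\sqrt n\,\mathbb EV_B\le3\sum_{j\ge0}2^{-j}\,\mathbb E\sum_{S\in\mathcal P'_j}\sqrt{\mu(S)}. \tag{10}$$
The partition $\mathcal P'_j$ cuts an edge $e$ with probability at most $\min\{1,C2^jw_e\}$.

**The case $d=1$.** The graph is a path, so the number of parts is at most one plus the number of cut edges. By the Cauchy-Schwarz inequality,
$$\mathbb E\sum_{S\in\mathcal P'_j}\sqrt{\mu(S)}\le\Big(\mu(B)\Big(1+C2^j\sum_Aw(A)\Big)\Big)^{1/2}.$$
Substituting this into (10) proves the claim.

**The case $d=2$.** For an edge $e=AA'$, put $\sigma_e=\min\{\sigma(A),\sigma(A')\}$. We show that every partition $\mathcal P$ of the leaves satisfies
$$\sum_{S\in\mathcal P}\sqrt{\mu(S)}\le8\sqrt{\mu(B)}+C\sum_{e\text{ cut by }\mathcal P}\sigma_e|e|. \tag{11}$$
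The argument is a dyadic form of the boxing inequality (Gustin, 1960).

Fewer than eight parts have $|S|>|B|/8$, and they account for the first term. For any other part $S$, consider the maximal dyadic cells $Q\subseteq B$ with $|S\cap Q|>|Q|/8$. They are disjoint and cover $S$. None equals $B$, so comparison with the parent gives $|S\cap Q|\le|Q|/2$. In particular, no such $Q$ lies inside a leaf, and so each is a union of leaves.

Applying (9) to $\mathbf 1_S$ gives $\ell_Q\le C\sum|e|$, summed over the edges $e\subset Q$ with exactly one endpoint in $S$. Each of these edges has $\sigma_e\ge\sqrt{\rho(Q)}$. Hence
$$\sqrt{\mu(S)}\le\sum_Q\sqrt{\rho(Q)}\,\ell_Q\le C\sum_{e\text{ leaving }S}\sigma_e|e| .$$
Each cut edge leaves two parts, which proves (11).

Now insert (11) into (10), and use $\sum_{j\ge0}\min\{2^{-j},w\}\le C\psi(w)$. We get
$$\sqrt n\,\mathbb EV_B\le C\sqrt{\mu(B)}+C\sum_e\psi(w_e)\,\sigma_e|e| .$$
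Finally, $\psi(w_e)\sigma_e\le\psi(w(A))\sigma(A)+\psi(w(A'))\sigma(A')$ for $e=AA'$, and $\sum_{e\ni A}|e|\le4\ell_A$. This proves the claim. ∎

### A.3. Proofs for Section 4

*Proof of Lemma 4.2.* Let $\mu'=g\mu^0$, and let $S_l^+$ be the open $r$-neighborhood of $S_l$. These neighborhoods are disjoint. If $x\in\Sigma$ and $\|x-y\|<r$, then $x\in S_l$ if and only if $y\in S_l^+$. Therefore
$$\sum_l|\hat\mu_n(S_l^+)-\mu^\omega(S_l)|\le2\,T_r(\mu^\omega,\hat\mu_n).$$
Let $\hat\omega_l$ be the sign of $\hat\mu_n(S_{2l}^+)-\mu'(S_{2l})$, with ties resolved as $+1$. Each index with $\hat\omega_l\ne\omega_l$ contributes at least $\eta m$ to the left side. If $\Pi(\mu^\omega,\hat\mu_n)<\tau\varepsilon$, Lemma 2.1 shows that the number of such indices is at most $4\tau\varepsilon/(\eta m)\le L/4$.

Let $\mathcal E$ be the event that at most $L/4$ signs are wrong. Let $P$ be the joint law of $\omega$ and the samples. Let $P'$ be their joint law when the samples are instead drawn from $\mu'$, independently of $\omega$. Under $P'$, the number of wrong signs is binomial with parameters $L$ and $1/2$. Hoeffding's inequality gives $P'(\mathcal E)\le\exp(-L/8)$. Furthermore,
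$$\mathbb E_{P'}\Big(\frac{dP}{dP'}\Big)^2=\Big(1+\eta^2\int\frac{h_\omega^2}{g}\,d\mu^0\Big)^n\le\exp(4nLm\eta^2)\le\exp(L/32),$$
where we used that $h_\omega^2$ does not depend on $\omega$. By the Cauchy-Schwarz inequality,
$$P(\mathcal E)\le\exp(L/64-L/16)=\exp(-3L/64).\qquad∎$$
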